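\documentclass[11pt,oneside,notitlepage]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\FF{\mathbb F}
\def\ZZ{\mathbb Z}
\def\cA{\mathcal A}
\def\cL{\mathcal L}
\def\cV{\mathcal V}
\def\cY{\mathcal Y}
\DeclareMathOperator{\cl}{cl}
\newcommand{\fl}[1]{\langle #1\rangle}

\begin{document}

\title{On the Trade-off Between Positive Terms and New Variables\\ in Quadratization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every pseudo-Boolean function of $n$ variables has a quadratization with at most $n-1$ positive
quadratic terms and $2^{O(n)}$ new variables. We show that for an absolute constant $c>0$ and all
large $n$, lowering $n-1$ to $cn$ can force $2^{2^{n/2}}$ new variables, even for a function that
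has a submodular quadratization. More precisely, among such functions the worst-case number of new
variables needed when $k\le cn$ positive terms are allowed is $2^{2^{n-\Theta(k+\log n)}}$.
\end{abstract}

\section{Introduction}

A pseudo-Boolean function is a real valued function $f$ on $\BB^n$, where $\BB=\{0,1\}$. It is
given by a unique multilinear polynomial, and it becomes a set function once we identify a binary
vector with its support. Many problems in combinatorial optimization and computer vision ask for
the minimum of such a function \cite{BH02,KZ04}.

A standard first step is to rewrite $f$ as the minimum of a quadratic function over some new
variables. Two parameters measure the quality of the result: the number $m$ of new variables, and
the number $k$ of quadratic terms with a positive coefficient. When $k=0$, a single minimum cut
computation finds the optimum \cite{Ham65}. In general $2^k$ such computations suffice.

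Boros and Gruber \cite{BG14} observed that their rule for splitting off common parts achieves
$k\le n-1$ for every $f$, with $m$ polynomial in the length of the input. They asked whether
exponentially many new variables can buy quadratizations that are easier to minimize. The best hope
for improving on $n-1$ lies with the functions for which $k=0$ is attainable, since for them the
only obstacle is size. Let $M(n,k)$ be the least $m$ such that every such function of $n$ variables
has a quadratization with at most $k$ positive terms and at most $m$ new variables.

\bigskip

In this paper we prove that there is an absolute constant $c>0$ such that
\begin{equation}\label{e-result}
\log\log M(n,k) ~=~ n-\Theta(k+\log n)
\end{equation}
uniformly for all large $n$ and all $0\le k\le cn$. (Logarithms are to base $2$.) Thus $o(n)$
positive terms leave the worst case at $2^{2^{(1-o(1))n}}$. At the other end of the range, we obtain
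a function with integer coefficients of $O(n)$ bits for which $k=0$ is attainable and $k=n-1$ costs
$2^{O(n)}$ new variables, while $k\le cn$ costs at least $2^{2^{n/2}}$. So the answer to the
question of \cite{BG14} is yes, and at polynomial size their bound $n-1$ can be improved by at most
a constant factor, even on this class of functions.

\section{Basic Model and Literature Review}

A \emph{quadratization} of $f:\BB^n\to\RR$ is a quadratic function $g$ with
$f(x)=\min_{w\in\BB^m}g(x,w)$ for all $x\in\BB^n$. Its \emph{positive terms} are its quadratic terms
with a positive coefficient, and $g$ is submodular exactly when it has none. We call a polynomial
\emph{negative} if all its terms of degree at least two have nonpositive coefficients. The identity
\begin{equation}\label{e-neg}
-x_1x_2\cdots x_d ~=~ \min_{w\in\BB} w\,(d-1-x_1-\cdots-x_d)
\end{equation}
of \cite{KZ04,FD05} gives a negative polynomial a submodular quadratization with at most one new
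variable per term. Hence the minimum of a negative polynomial over some of its variables has a
submodular quadratization, too.

We need a few elementary facts about a submodular quadratic function $g$, viewed as a function of
the subsets of its set $\Omega$ of variables. Let $-c_{vw}\le0$ be the coefficient of the product of
$v$ and $w$, and call $vw$ an \emph{edge} if $c_{vw}>0$. Then
\begin{equation}\label{e-cross}
g(S)+g(S')-g(S\cap S')-g(S\cup S') ~=~ \sum_{v\in S\setminus S',~w\in S'\setminus S}c_{vw}.
\end{equation}
We call $S$ and $S'$ \emph{compatible} if this quantity is zero, that is, if no edge joins
$S\setminus S'$ to $S'\setminus S$. A set compatible with two sets is compatible with their union
and with their intersection. Consequently, $g$ is modular on the lattice generated by any family of
pairwise compatible sets.

The \emph{rank} of $S\subseteq\Omega$ is
\[
r(S) ~=~ \min\{g(S')\mid S\subseteq S'\subseteq\Omega\}.
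\]
The sets attaining this minimum form a lattice, whose largest member is the \emph{closure} $\cl(S)$.
By submodularity, $S\subseteq S'$ implies $\cl(S)\subseteq\cl(S')$, with equality if also
$r(S)=r(S')$. It follows that $r(S\cup S')$ depends on $S$ only through $\cl(S)$.

\subsection{Literature Review}

The splitting rule of \cite{BG14} was applied to computer vision in \cite{FGBZ11}, where reducing
the number of positive terms proved useful in practice. When positive terms are not restricted, the
worst-case number of new variables is $\Theta(2^{n/2})$, as shown by Anthony, Boros, Crama and
Gruber \cite{ABCG17}.

Every cubic submodular function has a submodular quadratization \cite{BM85}, but
\v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ09} found submodular functions of four variables that have
none. The functions that do have one are, up to an additive constant, terminal cut functions of
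networks with a fixed source and sink; see \cite{CT23} for the related characterization problem.
The size of such networks has been studied under the name of mimicking networks. Merging the nodes
that no minimum cut separates gives a doubly exponential upper bound \cite{HKNR98}, which can be
sharpened to the number of monotone Boolean functions \cite{KR14,RRLT11}. Our Theorem \ref{t-upper}
is a simple extension of this argument. The published lower bounds we know of are singly
exponential \cite{KrR13,KR14}, and they concern a single network, which corresponds to $k=0$. Our
subject is the dependence on $k$.

We borrow two combinatorial devices. One is the random partition of the lines of a finite plane,
which comes from Ramsey theory \cite{BR91,KPR98}. The other is the cover-free family of Kautz and
Singleton \cite{KS64}, in the generalized form of \cite{MP88}. We prove what we need of both in
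Lemma \ref{l-plane}.

\section{Splitting on Few Variables}

We begin with the upper bound in \eqref{e-result}. Roughly speaking, each positive term replaces the
general bound on the number of new variables by its square root.

\begin{theorem}\label{t-upper}
Assume that $f:\BB^n\to\RR$ has a submodular quadratization. Let $0\le k\le n$, and let $D$ be the
number of monotone Boolean functions of $n-k$ variables. Then $f$ has a quadratization with at most
$k$ positive terms and at most $2\cdot4^k(D+n+1)^2$ new variables.
\end{theorem}

\begin{proof}
Fixing the first $k$ variables at $\xi\in\BB^k$ gives a submodular quadratization $g_\xi$ of
$f(\xi,\cdot)$. Its largest minimizer depends monotonically on the remaining $n-k$ original
variables, so each new variable defines a monotone Boolean function. Identifying new variables that
define the same function preserves both submodularity and the minima. Thus we may assume that
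$g_\xi$ has at most $D$ new variables. We use disjoint new variables for different $\xi$.

Introduce further variables $v_1,\dots,v_k$, and put
$\phi_\xi=\prod_{\xi_i=1}x_i\prod_{\xi_i=0}v_i$. As long as $v_i=1-x_i$ for all $i$, we have
$\sum_\xi\phi_\xi=1$ and $f=\min_w\sum_\xi\phi_\xi g_\xi$. A term $\psi$ of $g_\xi$ with a positive
coefficient has degree at most one, and for each such term we replace $\psi\phi_\xi$ by
$\psi-\sum_{\xi'\ne\xi}\psi\phi_{\xi'}$. The result is a negative polynomial with at most
$4^k(D+n+1)^2$ terms. Apply \eqref{e-neg} to it, and add a large multiple of $\sum_i(x_i+v_i-1)^2$.
The only positive terms are the products $x_iv_i$, and there are at most
$k+2^kD+4^k(D+n+1)^2$ new variables.
\end{proof}

Hansel \cite{Han66} proved that there are at most $3^{\binom{d}{\lfloor d/2\rfloor}}$ monotone
Boolean functions of $d$ variables. Therefore
\begin{equation}\label{e-upper}
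\log\log M(n,k) ~\le~ n-k-\tfrac12\log n+O(1)\qquad\text{for } 0\le k\le n/2.
\end{equation}

\section{Forcing of Large Orbits}

In this section we construct a set function whose values on sets of at most four elements can be
reproduced only by a very large network. Its variables are grouped by addresses, and the conclusion
survives when we keep only an arbitrary subset of the addresses.

Fix $p\ge2$. An \emph{address} is a $\lfloor p/2\rfloor$-element subset of $\ZZ_p$, and $\cA$ is the
set of addresses. A \emph{state} is an array $u=(u_{\alpha,i})$ over $\FF_3$, indexed by
$\alpha\in\cA$ and $i\in\ZZ_p$. Let $\mu$ be the uniform probability measure on the set $\Sigma$ of
states. Put $\varepsilon_{\alpha,i}=-1$ if $i\in\alpha$ and $\varepsilon_{\alpha,i}=1$ otherwise.
Let $\sigma_0$ be the identity of $\Sigma$, and define three more permutations by
\[
(\sigma_1u)_{\alpha,i}=u_{\alpha,i+1},\qquad
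(\sigma_2u)_{\alpha,i}=\varepsilon_{\alpha,i}u_{\alpha,i},\qquad
(\sigma_3u)_{\alpha,i}=u_{\alpha,i}+1.
\]
An \emph{event} with address $\alpha$ is a set of the form $E=\{u\mid u_{\alpha,i}=e\}$, where
$e\in\FF_3$. Each $\sigma_h$ maps an event to an event with the same address.

Our set function has six \emph{global terminals} $P,Q,G_0,G_1,G_2,G_3$, and for each event $E$ two
\emph{local terminals} $P_E,Q_E$, which inherit the address of $E$. For a set $q$ of terminals, let
$A(q)=\Sigma$ if $P\in q$, and otherwise let $A(q)$ be the union of the events $E$ with $P_E\in q$.
Define $A'(q)$ in the same way from $Q$ and the $Q_E$. Set
\begin{equation}\label{e-rho}
\rho(q) ~=~ \min_{A\supseteq A(q),~A'\supseteq A'(q)}
\Big(\mu(A)+\mu(A')+\sum_{h:\,G_h\in q}\big(1-\mu(A\cap\sigma_h^{-1}A')\big)\Big),
\end{equation}
where $A,A'\subseteq\Sigma$. (Up to scaling, this is K\"onig's formula for the rank in a transversal
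matroid.) The function $\rho$ is monotone, and $0\le\rho\le2$. Directly from \eqref{e-rho},
\begin{equation}\label{e-values}
\rho(q) ~=~ \begin{cases}
\mu(A(q))+\mu(A'(q)) & \text{if $q$ contains none of $G_0,\dots,G_3$},\\[1mm]
1+\mu\big(A(q)\cup\sigma_h^{-1}A'(q)\big) & \text{if $G_h$ is the only one of them in $q$}.
\end{cases}
\end{equation}

Moreover, $\rho$ is the minimum of a negative polynomial over some of its variables. Indeed, encode
$q,A,A'$ by binary variables $z_\tau,a_u,a'_u$. The nonlinear terms of the objective are negative
multiples of $z_{G_h}a_ua'_{\sigma_hu}$, and the constraints are enforced by penalties
$2z_\tau(1-a_u)$ and $2z_\tau(1-a'_u)$.

\begin{theorem}\label{t-orbit}
Let $\emptyset\ne\cY\subseteq\cA$, and let $g$ be a submodular quadratic function on a set $\Omega$
of variables, with rank function $r$. Let a set $N_\tau\subseteq\Omega$ be given for every terminal
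$\tau$ that is global or has its address in $\cY$. Assume that
\begin{equation}\label{e-model}
r\Big(\bigcup_{\tau\in q}N_\tau\Big) ~=~ \rho(q)
\end{equation}
for every set $q$ of at most four such terminals that involves at most one address. Then
$|\Omega|\ge3^{|\cY|}$.
\end{theorem}

\begin{proof}
In this proof we restrict states and events to the addresses in $\cY$. The permutations $\sigma_h$
still act on the restricted states.

Write $\fl{q}$ for the closure of $\bigcup_{\tau\in q}N_\tau$. Suppose that \eqref{e-model} applies
to $q_0,q_1,q_2$ and $q_1\cup q_2$, that $\fl{q_0}\subseteq\fl{q_1}\cap\fl{q_2}$, and that
\[
\rho(q_1)+\rho(q_2) ~=~ \rho(q_0)+\rho(q_1\cup q_2).
\]
We have $g(\fl{q_1}\cap\fl{q_2})\ge\rho(q_0)$ and $g(\fl{q_1}\cup\fl{q_2})\ge\rho(q_1\cup q_2)$, and
\eqref{e-cross} forces equality in both. Hence $\fl{q_1}$ and $\fl{q_2}$ are compatible, their
intersection is $\fl{q_0}$, and $g$ has the value $\rho(q_1\cup q_2)$ on their union.

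Fix $h$, and put $G=\fl{G_h}$ and $L_E=\fl{G_h,P_E}$. By \eqref{e-values} we have
$\rho(P,P_E)=\rho(P)$, $\rho(Q,Q_E)=\rho(Q)$ and $\rho(G_h,P_E,Q_{\sigma_hE})=\rho(G_h,P_E)$. Thus
$\fl{P_E}\subseteq\fl P$, $\fl{Q_E}\subseteq\fl Q$ and $\fl{Q_{\sigma_hE}}\subseteq L_E$. The
preceding paragraph therefore applies to the following pairs, where $E$ and $E'$ prescribe different
values for the same coordinate:
\[
\begin{array}{lll}
\text{pair}\qquad\qquad&\text{intersection}\qquad&\text{equation}\\ \hline
\fl P,~\fl Q & \fl\emptyset & 1+1=0+2\\
\fl P,~L_E & \fl{P_E} & 1+4/3=1/3+2\\
\fl Q,~L_E & \fl{Q_{\sigma_hE}} & 1+4/3=1/3+2\\
L_E,~L_{E'} & G & 4/3+4/3=1+5/3.
\end{array}
\]

Let $\cL$ be the lattice generated by all the sets $L_E$. Each $\fl P\cup L_E$ has value $2$, and so
it attains the minimum that defines the rank of $N_P\cup N_{G_h}$. These minimizers form a lattice,
and the same holds for $Q$. Hence
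\begin{equation}\label{e-two}
g(\fl P\cup L) ~=~ g(\fl Q\cup L) ~=~ 2\qquad\text{for all }L\in\cL.
\end{equation}
Every $L\in\cL$ is compatible with $\fl P$ and with $\fl Q$, because the generators are. So
\eqref{e-two} gives
\begin{equation}\label{e-trace}
g(\fl P\cap L) ~=~ g(L)-1 ~=~ g(\fl Q\cap L).
\end{equation}
Since $\fl P\cap\fl Q\subseteq G\subseteq L$, the two sets in \eqref{e-two} intersect in $L$. Their
union has value at least $\rho(P,Q)=2$, and so $g(L)\le2$ by submodularity.

Next, any two sets $L,L'\in\cL$ are compatible. Indeed, by \eqref{e-two} the sets $\fl P\cup L$ and
$\fl P\cup L'$ are compatible. Thus an edge joining $L\setminus L'$ to $L'\setminus L$ has an end in
$\fl P$, and likewise it has an end in $\fl Q$. Neither end lies in
$\fl P\cap\fl Q\subseteq L\cap L'$. The edge would therefore join $\fl P\setminus\fl Q$ to
$\fl Q\setminus\fl P$, which is impossible. Hence $\nu=g-1$ is modular on $\cL$, with $\nu\le1$ and
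$\nu(G)=0$.

Let $E_0,E_1,E_2$ be the three events of one coordinate, and let $Z=L_{E_0}\cup L_{E_1}\cup L_{E_2}$.
Then $r(Z)=\rho(G_h,P_{E_0},P_{E_1},P_{E_2})=2$, and so $\nu(Z)=\nu(Z\cup L)=1$ for all $L\in\cL$.
Modularity now gives
\[
\nu(L) ~=~ \nu(L\cap Z) ~=~ \nu(L\cap L_{E_0})+\nu(L\cap L_{E_1})+\nu(L\cap L_{E_2}).
\]
Start from one set $Z$ and apply this identity for every coordinate in turn. With
$L_u=\bigcap_{E\ni u}L_E$ we obtain $\sum_u\nu(L_u)=1$.

Define $\lambda(u)=g(\bigcap_{E\ni u}\fl{P_E})$ and $\lambda'(u)=g(\bigcap_{E\ni u}\fl{Q_E})$. These
numbers do not depend on $h$. By \eqref{e-trace} and the table,
\[
\lambda(u) ~=~ \nu(L_u) ~=~ \lambda'(\sigma_hu).
\]
This holds for each $h$, and $h=0$ gives $\lambda=\lambda'$. So $\lambda$ sums to $1$ and is
invariant under the group generated by the $\sigma_h$. In particular, it is nonzero on a whole
orbit. For $u$ in that orbit, $\nu(L_u)\ne\nu(G)$, so that $L_u\setminus G$ is nonempty. For fixed
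$h$ these sets are pairwise disjoint, by the last row of the table.

It remains to show that every orbit has at least $3^{|\cY|}$ states. The translations in the group
form a linear space over $\FF_3$. This space contains the all-ones array and is invariant under
$\sigma_1^{\pm1}$ and $\sigma_2$. The map $\sigma_1^i\sigma_2\sigma_1^{-i}$ multiplies the
coordinate $(\alpha,0)$ by $\varepsilon_{\alpha,i}$. Hence the projection of the space to the
coordinates $(\alpha,0)$ contains the function $\alpha\mapsto\prod_{i\in I}\varepsilon_{\alpha,i}$
for every $I\subseteq\ZZ_p$. These functions span $\FF_3^{\cY}$, because
$\prod_i(1+\varepsilon_{\beta,i}\varepsilon_{\alpha,i})$ is nonzero exactly when $\alpha=\beta$.
Thus the group contains at least $3^{|\cY|}$ translations.
\end{proof}

\section{Spreading over the Lines of a Plane}

A quadratization with $k$ positive terms amounts to $2^k$ networks that share the points of $\BB^n$
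among themselves. It may happen that none of them is correct at all the points needed in Theorem
\ref{t-orbit}. To overcome this, we let each point take part in many copies of $\rho$, playing a
different role in each. The copies are indexed by the lines of a plane, so that two points on a line
single out one copy.

\begin{lemma}\label{l-plane}
Let $R\ge1$ and $k\ge0$ be integers, and let $s\ge100R^24^k$ be a power of two.
\begin{itemize}
\item[(a)] One can assign one of $R$ roles to every incident point--line pair of the affine plane
$\FF_s^2$ so that, for every set $F$ of at least $s^2/2^k$ points, there is a line on which each
role is taken by at least six points of $F$.
\item[(b)] For some $t=O(\log s)$ there are sets $X_a\subseteq\{1,\dots,t\}$, one for each point
$a$, with the following property. Write $X_J=\bigcap_{a\in J}X_a$. If $1\le|J|\le4$, and
$K_1,\dots,K_j$ are nonempty sets of points with $0\le j\le13$, then
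$X_J\subseteq X_{K_1}\cup\dots\cup X_{K_j}$ if and only if $J$ contains some $K_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose the roles independently and uniformly. Put $\delta=2^{-k}$ and fix $F$. In each parallel
class, at least $\delta s/2$ lines contain at least $\delta s/2$ points of $F$ each. So there are at
least $\delta s^2/2$ such lines, and each contains six disjoint groups of $8R^2/\delta$ points of
$F$. On a given line, some group misses some role with probability at most
$6Re^{-8R/\delta}\le e^{-4/\delta}$. All these lines fail with probability at most $e^{-2s^2}$, and
there are at most $2^{s^2}$ sets $F$.

(b) Only the ``only if'' part needs proof. If $J$ contains no $K_i$, pick one point from each
$K_i\setminus J$ to form a set $J'$. It suffices to have an element that lies in $X_a$ for all
$a\in J$ and in $X_b$ for no $b\in J'$. For independent uniformly random sets $X_a$, this fails with
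probability at most $(1-2^{-17})^t$. There are at most $(s^2+1)^{17}$ pairs $(J,J')$, so some
$t=O(\log s)$ works.
\end{proof}

\begin{theorem}\label{t-lower}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $k\ge0$ be integers
with $C(k+\log n)\le n$. Then there is a function on $\BB^n$, with integer coefficients of $O(n)$
bits, that has a submodular quadratization, and for which every quadratization with at most $k$
positive terms has at least
\[
2^{2^{\,n-C(k+\log n)}}
\]
new variables.
\end{theorem}

\begin{proof}
\emph{Step 1: the function.}
Let $s$ be the least power of two with $s\ge100\,((6n+7)^4+2)^2\,4^k$. Take $t$ and the sets $X_a$
from Lemma \ref{l-plane}(b), so that $t=O(k+\log n)$, and put $p=n-t$. If $C$ is large enough, then
$p\ge2$. We view a point of $\BB^n$ as a pair $(X,Y)$ with $X\subseteq\{1,\dots,t\}$ and
$Y\subseteq\ZZ_p$.

The \emph{name} of a terminal is what remains when we forget its address. There are six global
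names, forming a set $\cV_0$, and $6p$ local names. Let $\cV$ be the set of all names. As
\emph{roles} we use $\cV$, $\cV_0$, and all sets of at most four names. There are at most
$(6n+7)^4+2$ roles, and we assign them by Lemma \ref{l-plane}(a).

A \emph{gate} is a triple $(\ell,J,\tau)$, where $\ell$ is a line, $J\subseteq\ell$ has between one
and four points, and $\tau$ is a terminal whose name belongs to the role on $\ell$ of every point of
$J$. The gate is \emph{open} at $(X,Y)$ if $X_J\subseteq X$ and the address of $\tau$, if there is
one, is contained in $Y$. Let $\Gamma(X,Y)$ be the set of open gates, and let $q_\ell(X,Y)$ be the
set of terminals of the open gates on $\ell$. Define
\begin{equation}\label{e-f}
f_0(X,Y) ~=~ \sum_\ell\rho\big(q_\ell(X,Y)\big)-2\,|\Gamma(X,Y)|.
\end{equation}
The indicator $\chi_{\ell,J,\tau}$ of a gate being open is a monomial. Since $\rho$ is monotone and
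$0\le\rho\le2$,
\[
f_0 ~=~ \min_z\Big(\sum_\ell\rho(z^\ell)-2\sum_{(\ell,J,\tau)}z^\ell_\tau\,\chi_{\ell,J,\tau}\Big),
\]
where each binary vector $z^\ell$ encodes a set of terminals. Thus $f_0$ is the minimum of a
negative polynomial over some of its variables, and so it has a submodular quadratization.

We now make the coefficients short. Call $(X,Y)$ \emph{plain} if its open gates involve at most one
address. If $q$ involves no address other than $\alpha$, then $\rho(q)$ is a multiple of $3^{-p}$.
To see this, partition $\Sigma$ into $3^p$ fibers according to $(u_{\alpha,i})_{i\in\ZZ_p}$; each
$\sigma_h$ permutes these fibers. Choose one $\theta$ uniformly in $(0,1)$, and replace each of
$A,A'$ in \eqref{e-rho} by the union of the fibers in which it has density at least $\theta$. This
preserves feasibility and does not increase the expected objective, so some optimal pair consists of
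unions of fibers.

The plain points are closed under taking subsets, so the coefficient of $f_0$ on every plain
monomial is a multiple of $3^{-p}$. Let $f$ arise by rounding all coefficients of $f_0$ down to
multiples of $3^{-p}$. This adds a negative polynomial, so $f$ has a submodular quadratization, and
$f=f_0$ at plain points. Since $|f_0|\le2^{O(n)}$, the coefficients of $3^pf$ are integers of $O(n)$
bits. Scaling does not affect the claim, so we work with $f$. Below we evaluate $f$ only at plain
points, where \eqref{e-f} applies.

\medskip\noindent
\emph{Step 2: choosing one network.}
Consider a quadratization of $f$ with $m$ new variables and at most $k$ positive terms. Choose at
most $k$ variables that meet all positive terms. For each assignment to them, substitute these
values, and add a large linear penalty for every chosen original variable that differs from its
assigned value. We get at most $2^k$ submodular quadratic functions $g$, each on at most $n+m$
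variables.

For a set $W$ of variables, write $f(W)$, $\Gamma(W)$ and $q_\ell(W)$ for the values at the original
variables in $W$. Each of our functions satisfies $g(W)\ge f(W)$ for all $W$. We call $W$
\emph{exact} for $g$ if equality holds. Every point of $\BB^n$ extends, by new variables, to an exact
set for some $g$. From \eqref{e-cross} we get the following rule.
\begin{itemize}
\item[$(*)$] If $W$ and $W'$ are exact and $f(W)+f(W')=f(W\cap W')+f(W\cup W')$, then $W$ and $W'$
are compatible, and $W\cap W'$ and $W\cup W'$ are exact.
\end{itemize}

For each address $\alpha$ there is a function $g$ for which $(X_a,\alpha)$ extends to an exact set
$W^\alpha_a$ for at least $s^2/2^k$ points $a$. By Lemma \ref{l-plane}(a), we can choose a line and
disjoint pairs of such points on it, the two points of a pair having the same role, as follows:
three pairs with role $\cV$, three with role $\cV_0$, and one with each other role. The nine pairs
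whose role is $\cV_0$ or a single global name will be called \emph{common}. There are at most
$2^ks^{36}$ possibilities for $g$ and the ordered list of common pairs. So these are the same for
all addresses in some set $\cY$ with
\begin{equation}\label{e-Y}
|\cY| ~\ge~ \binom{p}{\lfloor p/2\rfloor}\Big/\big(2^ks^{36}\big) ~\ge~ 2^{\,n-C'(k+\log n)},
\end{equation}
where $C'$ is an absolute constant. From now on $g$ is this function, $\ell$ is the line through the
common pairs, and roles refer to $\ell$.

\medskip\noindent
\emph{Step 3: isolating one copy of $\rho$.}
Let $\{a,b\}$ be a pair chosen for $\alpha\in\cY$. Consider the gates whose terminal is global or has
address $\alpha$. By Lemma \ref{l-plane}(b), such a gate with point set $J$ is open at $W^\alpha_a$
exactly when $a\in J$. It is open at $W_a^\alpha\cap W_b^\alpha$ when $J$ contains both points, and
at $W_a^\alpha\cup W_b^\alpha$ when $J$ contains at least one. No other gate is open at these sets.
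So $|\Gamma|$ satisfies the equation in $(*)$. So does each summand $\rho(q_{\ell'})$ of
\eqref{e-f}: for $\ell'=\ell$ the four sets of terminals coincide, and any other line misses $a$ or
$b$. Hence $W^\alpha_{ab}=W^\alpha_a\cap W^\alpha_b$ is exact.

For a common pair, $f(X_a\cap X_b,Y)$ does not depend on $Y$, since only gates with global terminals
can be open there. By $(*)$, the set $W^0_{ab}=\bigcap_{\alpha\in\cY}W^\alpha_{ab}$ is exact as
well.

Fix $\alpha\in\cY$. The \emph{basic sets} are the sets $W^0_{ab}$ for the common pairs and the sets
$W^\alpha_{ab}$ for the other chosen pairs. Each has the role of its pair, and we identify a local
name with its terminal at $\alpha$. Consider an intersection of basic sets, and let $K$ be the union
of their pairs. Its open gates are precisely the gates $(\ell,J,\tau)$ with $J\supseteq K$ and with
$\tau$ global or of address $\alpha$. Here we use that if $\tau$ is local, then none of the pairs is
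common, and so the $Y$-part of the intersection is all of $\alpha$. Together with Lemma
\ref{l-plane}(b), this gives three facts.
\begin{itemize}
\item[(i)] At the intersection of one or two basic sets, $q_\ell$ is the intersection of their
roles.
\item[(ii)] At the intersection of three distinct basic sets no gate is open, since $|K|=6$.
\item[(iii)] If $W$ is a union of at most $13$ intersections of basic sets, then $\Gamma(W)$ is the
union of their sets of open gates, and $f(W)=\rho(q_\ell(W))-2|\Gamma(W)|$.
\end{itemize}
We deduce one more.
\begin{itemize}
\item[(iv)] Let $U$ be a union of at most $11$ basic sets, one of which has a role $q^*$ containing
the roles of all the others. Then $U$ is exact, and it is compatible with every basic set $B$ whose
role is contained in $q^*$.
\end{itemize}
Indeed, by (i) and (iii) we have $q_\ell(U\cap B)=q_\ell(B)$ and $q_\ell(U\cup B)=q_\ell(U)$, while
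$\Gamma(U\cap B)=\Gamma(U)\cap\Gamma(B)$ and $\Gamma(U\cup B)=\Gamma(U)\cup\Gamma(B)$. So $(*)$
applies to $U$ and $B$ as soon as $U$ is exact. Now (iv) follows by induction, starting from the
basic set with role $q^*$.

\medskip\noindent
\emph{Step 4: computing ranks at one address.}
Let $T^0_1,T^0_2,T^0_3$ be the basic sets with role $\cV_0$. For $j=1,2,3$, let $T^\alpha_j$ be the
union of $T^0_j$ and the $j$th basic set with role $\cV$. Put
\[
\Omega_0=T^0_1\cap T^0_2\cap T^0_3 ~\subseteq~ \Omega_\alpha=T^\alpha_1\cap T^\alpha_2\cap T^\alpha_3.
\]
The set $\Omega_0$ does not depend on $\alpha$. Let $W$ be a union of at most five basic sets,
possibly of none. As $\Omega_\alpha$ is a union of eight triple intersections, (ii) and (iii) give
\begin{equation}\label{e-inert}
\Gamma(W\cup\Omega_\alpha) ~=~ \Gamma(W).
\end{equation}
By (iv), the sets $W,T^\alpha_1,T^\alpha_2,T^\alpha_3$ are pairwise compatible. Put
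$U_j=W\cup T^\alpha_j$. Again by (iv), every union $U$ of one or more of the $U_j$ is exact, so
$g(U)=2-2|\Gamma(U)|$. Inclusion--exclusion, first for $g$ and then for the sets of gates, yields
\begin{align*}
g(W\cup\Omega_\alpha) &~=~ \sum_jg(U_j)-\sum_{i<j}g(U_i\cup U_j)+g(U_1\cup U_2\cup U_3)\\
&~=~ 2-2\,|\Gamma(U_1)\cap\Gamma(U_2)\cap\Gamma(U_3)| ~=~ 2-2|\Gamma(W)|.
\end{align*}
In particular, $g(\Omega_\alpha)=2$. Since $W$ and $\Omega_\alpha$ are compatible, we obtain
\begin{equation}\label{e-core}
g(W\cap\Omega_\alpha) ~=~ g(W)+2|\Gamma(W)|.
\end{equation}
If $W$ is the basic set of a common pair, the same computation with the sets $T^0_j$ proves
\eqref{e-core} with $\Omega_0$ in place of $\Omega_\alpha$.

For $S\subseteq\Omega_\alpha$, equation \eqref{e-inert} gives $g(W\cup S)\ge f(W\cup S)=f(W)$. By
submodularity,
\begin{equation}\label{e-retract}
g(S) ~\ge~ g(S\cap W)+f(W)-g(W)\qquad\text{for all }S\subseteq\Omega_\alpha.
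\end{equation}
Let $r_\alpha$ be the rank function of the restriction of $g$ to the subsets of $\Omega_\alpha$. From
\eqref{e-core}, \eqref{e-retract} and (iii) we get
\[
r_\alpha(W\cap\Omega_\alpha) ~\ge~ \rho(q_\ell(W)),\qquad\text{with equality if $W$ is exact.}
\]
Let $q$ be a set of at most four names. Write $B_q$ for the basic set with role $q$, and $B_\tau$ for
the one with role $\{\tau\}$. Apply the inequality to $W=\bigcup_{\tau\in q}B_\tau$, and the equality
to the larger set $W\cup B_q$, which is exact by (iv). Both sets have $q_\ell=q$, and therefore
\begin{equation}\label{e-local}
r_\alpha\Big(\bigcup_{\tau\in q}(B_\tau\cap\Omega_\alpha)\Big) ~=~ \rho(q).
\end{equation}

Set $N_\tau=B_\tau\cap\Omega_\alpha$ for a local terminal $\tau$ with address $\alpha$, and
$N_\tau=B_\tau\cap\Omega_0$ for a global terminal. The latter set does not depend on $\alpha$. For a
basic set $W$, inequality \eqref{e-retract} reads $g(S)\ge g(S\cap W)$. Applying it repeatedly gives
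\begin{equation}\label{e-firm}
g(S) ~\ge~ g(S\cap\Omega_0)\qquad\text{for all }S\subseteq\Omega_\alpha,
\end{equation}
and also $g(S)\ge g(S\cap N_\tau)$ for global $\tau$. For such $\tau$ we thus have
$r_\alpha(N_\tau)=g(N_\tau)=\rho(\tau)$, by the version of \eqref{e-core} for $\Omega_0$. So $N_\tau$
has the same rank, and hence the same closure, as its superset $B_\tau\cap\Omega_\alpha$. Therefore
\eqref{e-local} remains true with $N_\tau$ in place of $B_\tau\cap\Omega_\alpha$.

\medskip\noindent
\emph{Step 5: combining the addresses.}
Take disjoint copies of the sets $\Omega_\alpha$, $\alpha\in\cY$, and identify their subsets
$\Omega_0$. Call the result $\Omega$. For $S\subseteq\Omega$, let $S_0=S\cap\Omega_0$, and let
$S_\alpha$ be the part of $S$ in the copy of $\Omega_\alpha$. Define
\[
g^*(S) ~=~ g(S_0)+\sum_{\alpha\in\cY}\big(g(S_\alpha)-g(S_0)\big).
\]
Each summand collects the terms of $g$ on $\Omega_\alpha$ that involve a variable outside
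$\Omega_0$, so $g^*$ is a submodular quadratic function. By \eqref{e-firm}, the summands are
nonnegative. Hence $g^*(S)\ge g(S_\alpha)$ for each $\alpha$, with equality when $S$ lies in the copy
of $\Omega_\alpha$. It follows that the rank function of $g^*$ agrees with $r_\alpha$ on that copy.

Thus $g^*$ and the sets $N_\tau$ satisfy \eqref{e-model}, and Theorem \ref{t-orbit} gives
\[
|\cY|\,(n+m) ~\ge~ |\Omega| ~\ge~ 3^{|\cY|}.
\]
So $m\ge2^{|\cY|}-n$. Take $C\ge C'+1$, and put $d=2^{\,n-C(k+\log n)}\ge1$. By \eqref{e-Y} we have
$|\cY|\ge nd$, and hence $m\ge2^{nd}-n\ge2^d$.
\end{proof}

\noindent\textbf{Remarks}:
\begin{itemize}
\item Put $c=1/(3C)$. For large $n$ and $k\le cn$ we have $C(k+\log n)\le n/2$. Theorem
\ref{t-lower} and \eqref{e-upper} then give \eqref{e-result}, and $k=\lfloor cn\rfloor$ gives the
bound $2^{2^{n/2}}$.
\item The positive terms entered the proof only in Step 2. The bound therefore holds for
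quadratizations with any number of positive terms, as long as $k$ variables meet all of them.
\item For the same reason, if $f$ is written in any way as the pointwise minimum of $2^k$ functions
with submodular quadratizations, then one of these quadratizations obeys the bound.
\end{itemize}

\section{Conclusions}

We determined, for $k\le cn$ and up to the constant hidden in \eqref{e-result}, how positive terms
trade against new variables on the functions that have a submodular quadratization. For the
functions of Theorem \ref{t-lower} with $k=\lfloor cn\rfloor$, the splitting rule of \cite{BG14} is
within a constant factor of the fewest positive terms that any quadratization of size below
$2^{2^{n/2}}$ can have, although a still larger quadratization has none.

Several questions remain. Our constant $C$ is large, while the upper bound \eqref{e-upper} loses only
one unit per positive term. Is $\log\log M(n,k)=n-k-o(n)$ for all $k\le n$? Our functions depend on
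$k$, use a random construction, and come with no bound on their degree. Is there a family of bounded
degree with submodular quadratizations for which every quadratization of polynomial size has
$\Omega(n)$ positive terms?

\begin{thebibliography}{99}\small

\bibitem{ABCG17} M.~Anthony, E.~Boros, Y.~Crama and A.~Gruber. Quadratic reformulations of nonlinear
binary optimization problems. \emph{Math. Program.} 162 (2017).

\bibitem{BM85} A.~Billionnet and M.~Minoux. Maximizing a supermodular pseudoboolean function: a
polynomial algorithm for supermodular cubic functions. \emph{Discrete Appl. Math.} 12 (1985).

\bibitem{BG14} E.~Boros and A.~Gruber. On quadratization of pseudo-Boolean functions. ISAIM 2012;
arXiv:1404.6538.

\bibitem{BH02} E.~Boros and P.~L.~Hammer. Pseudo-Boolean optimization. \emph{Discrete Appl. Math.}
123 (2002).

\bibitem{BR91} J.~I.~Brown and V.~R\"odl. A Ramsey type problem concerning vertex colourings.
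\emph{J. Combin. Theory Ser. B} 52 (1991).

\bibitem{CT23} Y.~Chen and Z.~Tan. Towards the characterization of terminal cut functions: a
condition for laminar families. arXiv:2310.11367.

\bibitem{FGBZ11} A.~Fix, A.~Gruber, E.~Boros and R.~Zabih. A graph cut algorithm for higher-order
Markov random fields. ICCV 2011.

\bibitem{FD05} D.~Freedman and P.~Drineas. Energy minimization via graph cuts: settling what is
possible. CVPR 2005.

\bibitem{HKNR98} T.~Hagerup, J.~Katajainen, N.~Nishimura and P.~Ragde. Characterizing multiterminal
flow networks and computing flows in networks of small treewidth. \emph{J. Comput. System Sci.} 57
(1998).

\bibitem{Ham65} P.~L.~Hammer. Some network flow problems solved with pseudo-Boolean programming.
\emph{Oper. Res.} 13 (1965).

\bibitem{Han66} G.~Hansel. Sur le nombre des fonctions bool\'eennes monotones de $n$ variables.
\emph{C. R. Acad. Sci. Paris} 262 (1966).

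\bibitem{KS64} W.~H.~Kautz and R.~C.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE
Trans. Inform. Theory} 10 (1964).

\bibitem{KR14} A.~Khan and P.~Raghavendra. On mimicking networks representing minimum terminal cuts.
\emph{Inform. Process. Lett.} 114 (2014).

\bibitem{KPR98} Y.~Kohayakawa, H.~J.~Pr\"omel and V.~R\"odl. Induced Ramsey numbers.
\emph{Combinatorica} 18 (1998).

\bibitem{KZ04} V.~Kolmogorov and R.~Zabih. What energy functions can be minimized via graph cuts?
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 26 (2004).

\bibitem{KrR13} R.~Krauthgamer and I.~Rika. Mimicking networks and succinct representations of
terminal cuts. SODA 2013.

\bibitem{MP88} C.~J.~Mitchell and F.~C.~Piper. Key storage in secure networks. \emph{Discrete Appl.
Math.} 21 (1988).

\bibitem{RRLT11} S.~Ramalingam, C.~Russell, L.~Ladick\'y and P.~H.~S.~Torr. Efficient minimization
of higher order submodular functions using monotonic Boolean functions. arXiv:1109.2304.

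\bibitem{ZCJ09} S.~\v{Z}ivn\'y, D.~A.~Cohen and P.~G.~Jeavons. The expressive power of binary
submodular functions. \emph{Discrete Appl. Math.} 157 (2009); arXiv:0811.1885.

\end{thebibliography}

\end{document}
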